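\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}

\title{Transport ratios that define\\ almost stochastic dominance orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M\"uller and Wiesel (2026) proved that a threshold on a certain ratio of
optimal transport costs gives a transitive relation, generated by test
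functions, provided that the cost is a quasi-pseudo-metric. We remove this
hypothesis and obtain necessary and sufficient conditions. For an arbitrary
lower semicontinuous cost, their test functions characterize the closure of
the transitive hull of the relation, as soon as one sure outcome is strictly
better than another. Under a non-satiation condition, transitivity, duality
and the triangle inequality are equivalent. We then admit a second transport
problem in the denominator. On a large class of ordered Polish spaces, the
usual violation ratio of a continuous cost is transitive if and only if the
cost is a quasi-pseudo-metric whose antisymmetric part has the form
$h(x)-h(y)$. For convex costs on $\R^d$ we list all non-degenerate transitive
ratios. They are the orders of M\"uller and Wiesel together with one further,
one-dimensional family, which contains partial orders that no class of test
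functions generates.

\medskip\noindent
{\bf Keywords:} almost stochastic dominance, optimal transport, transitivity,
integral stochastic order, quasi-pseudo-metric
\end{abstract}

\section{Introduction}

First-order stochastic dominance $\le_{st}$ owes its role in decision theory
to two properties. Comparisons can be chained, and every comparison is backed
by a class of utility functions. By the theorem of \citet{strassen}, it is also
a statement about transport: $X\le_{st}Y$ means that $\OT_c(X,Y)=0$, where the
cost $c(x,y)$ vanishes exactly for $x\le y$.

Few pairs of distributions are ordered in this way. \citet{leshno} therefore
proposed to tolerate violations that are small relative to the gains. For real
random variables with distribution functions $F$ and $G$, their condition is
\begin{equation}\label{eq:LL}
\int_0^1(F^{-1}-G^{-1})_+\,dt\le\gamma\int_0^1(G^{-1}-F^{-1})_+\,dt .
\end{equation}
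Both integrals are optimal transport costs, and this has led to several
generalizations. \citet{delbarrio} use a squared cost on the line.
\citet{rioux} use separable costs on $\R^d$, with an entropic regularization.
Both divide the violation cost by the transport cost of $c(x,y)+c(y,x)$.
Thresholds on such ratios may fail to be transitive; see
\citet[Example~A.1]{mw}.

\citet{mw} avoid this defect by dividing $\OT_c(X,Y)$ by
$\OT_c(X,Y)+\E[g(Y)]-\E[g(X)]$ for a benchmark function $g$. Their
Theorems~3.3 and~3.4 show that the resulting relation is an order with an
explicit class of test functions whenever $c$ is a quasi-pseudo-metric.
Independently, \citet{light} obtained these conclusions for costs that add up
the decreases of a family of monotone scores. Both papers recover the
multivariate order of \citet{mstw}. To our knowledge, these sufficient
conditions and individual counterexamples are all that is known about the
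transitivity of transport ratios.

Without regularization, each of the relations above has the form
\begin{equation}\label{eq:general}
\OT_c(X,Y)\le\gamma\big(\OT_b(X,Y)+\E[g(Y)]-\E[g(X)]\big)
\end{equation}
for two costs $c$ and $b$. We study when \eqref{eq:general} is an order,
without assuming any triangle inequality. For $b=c$ we extend the duality
theorem of M\"uller and Wiesel to arbitrary costs and show that their
hypothesis is necessary. For general continuous $b$ we show that theirs are
the only non-degenerate relations \eqref{eq:general} generated by test
functions. We then determine all transitive violation ratios on ordered
spaces, and all non-degenerate transitive ratios of convex costs on $\R^d$.
The last classification produces new orders on the line, and shows that they
have no multivariate counterpart among convex costs.

Some ingredients have a history. Replacing a cost by the cost of the cheapest
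path is classical in the duality theory of \citet{levin}. The fact that
transport over very short distances hardly interacts with a given transport
problem is familiar, for metrics, from the geometry of Lipschitz spaces; see
\citet{ikw}. Lemma~\ref{lem:rigid} recovers a cost from information on its
optimal plans, a question studied for other costs by \citet{ggm}. Converse
theorems in a similar spirit are due to \citet{bs}, for complete regret-based
preferences, and to \citet{yang}, for integral orders that admit
order-preserving kernels. Neither concerns ratios of transport costs.

\subsection{Structure}

Section~2 fixes terminology and states the known results that we use.
Section~3 contains the theorems, first on Polish spaces and then on $\R^d$.
Three examples follow in Section~4, and the proofs are in Section~5.

\subsection{Notation}

Let $E$ be a Polish space. A \emph{cost} is a lower semicontinuous function
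$c:E\times E\to[0,\infty)$ with $c(x,x)=0$, and $c^\top(x,y):=c(y,x)$. We fix a
Borel function $V:E\to[1,\infty)$. All costs are assumed to be bounded by a
multiple of $V(x)+V(y)$, and all benchmarks $g:E\to\R$ are Borel with $|g|$
bounded by a multiple of $V$. Relations are considered on
\[
\cL:=\{X:\E[V(X)]<\infty\},
\]
and random variables are identified with their laws. For a quasi-pseudo-metric
$c$, the choice $V=1+|g|+c(\cdot,x_0)+c(x_0,\cdot)$ gives the domain used by
\citet{mw}. We put $\|\mu-\nu\|_V:=\int V\,d|\mu-\nu|$.

For finite measures of equal mass $|\mu|=|\nu|$ and a function $k$ of either
sign, $\OT_k(\mu,\nu)$ is the infimum of $\int k\,d\pi$ over all couplings
$\pi$ of $\mu$ and $\nu$. Relations between laws are extended to such pairs by
normalization. Finally, $t_+:=\max(t,0)$ and $t_-:=(-t)_+$.

\section{Preliminaries}

\subsection{Costs, paths and orders}

A function $k$ satisfies the \emph{triangle inequality} if
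$k(x,z)\le k(x,y)+k(y,z)$ for all $x,y,z$. A cost with this property is a
\emph{quasi-pseudo-metric}. For $S\subseteq E$ and $x,y\in S$ let
\[
c_S(x,y):=\inf\Big\{\sum_{i=1}^nc(x_{i-1},x_i):
n\ge1,\ x_i\in S,\ x_0=x,\ x_n=y\Big\},\qquad c_*:=c_E .
\]
The function $c_S$ satisfies the triangle inequality on $S$. It equals $c$ if
$c$ is a quasi-pseudo-metric. The two ways of matching $x,x'$ with $y,y'$ are
compared by
\[
Dc(x,x';y,y'):=c(x,y)+c(x',y')-c(x,y')-c(x',y).
\]

A relation $\preceq$ on $\cL$ is \emph{generated} by a class $\cF$ of real
functions if $X\preceq Y$ is equivalent to $\E[f(X)]\le\E[f(Y)]$ for all
$f\in\cF$. We then call it an \emph{integral order}. An integral order is
transitive, and it is not affected by adding the same measure to both sides.

\subsection{Duality, selection and stability}

A function $F$ is \emph{lower semianalytic} if all sets $\{F<t\}$ are analytic.
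Such functions are universally measurable, and the class is closed under sums
and countable infima. The three parts of the next statement are taken from
\citet[Theorem~2.14]{kellerer}, \citet[Propositions~7.47 and~7.50]{bertsekas}
and \citet[Chapter~4 and Theorem~5.20]{villani}, respectively.

\begin{prop}\label{prop:known}
\begin{enumerate}
\item Let $F\ge0$ be lower semianalytic on $E\times E$ and bounded by a
multiple of $V(x)+V(y)$. For $X,Y\in\cL$, the value $\OT_F(X,Y)$ is the
supremum of $\E[\varphi(X)]-\E[\psi(Y)]$ over integrable Borel functions
$\varphi<\infty$ and $\psi>-\infty$ with $\varphi(x)-\psi(y)\le F(x,y)$.
\item If $F$ is lower semianalytic on a product of Polish spaces, then so is
$\inf_yF(\cdot,y)$. If this infimum is finite, it is attained up to any
$\eta>0$ by a universally measurable selection.
\item For a cost $c$, optimal couplings exist, and $\OT_c$ is lower
semicontinuous under weak convergence of the marginals. It is continuous if
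$c$ is bounded and continuous.
\end{enumerate}
\end{prop}

\section{Transport ratios and their orders}

Throughout, $\gamma\in(0,1)$.

\begin{definition}
Given costs $c,b$ and a benchmark $g$, we write $X\le^b_{\gamma,g}Y$ if
\eqref{eq:general} holds. For $b=c$ we omit the superscript. We set
\[
r:=c-\gamma b,\qquad k(x,y):=r(x,y)+\gamma\big(g(x)-g(y)\big),
\]
and call $k$ the \emph{net cost}. A relation is a \emph{M\"uller--Wiesel order}
if it equals $\le_{\gamma',g'}$ for some quasi-pseudo-metric $c'$, some
benchmark $g'$ and some $\gamma'\in(0,1)$.
\end{definition}

For a quasi-pseudo-metric, $\le_{\gamma,g}$ is the relation of
\citet[Definition~3.2]{mw}. The inequality $k(x,y)<0$ says that the sure
outcomes $x$ and $y$ satisfy \eqref{eq:general} strictly.

\subsection{Main results}

We begin with $b=c$. Let $\mathrm{Lip}(c)$ be the set of universally measurable
$f:E\to\R$ with $f(x)-f(y)\le c(x,y)$ for all $x,y$, and let
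\[
\cF_{\gamma,g}:=\{(1-\gamma)f+\gamma g:f\in\mathrm{Lip}(c)\}.
\]

\begin{theorem}\label{thm:hull}
Let $b=c$ be any cost and let $X,Y\in\cL$. Then (i) and (ii) below are
equivalent. If $k$ takes a negative value, they are also equivalent to (iii).
\begin{enumerate}
\item $\E[f(X)]\le\E[f(Y)]$ for all $f\in\cF_{\gamma,g}$.
\item $(1-\gamma)\OT_{c_*}(X,Y)\le\gamma(\E[g(Y)]-\E[g(X)])$.
\item For every $\varepsilon>0$ there is a finite chain
$X_0\le_{\gamma,g}\dots\le_{\gamma,g}X_N$ in $\cL$ with
$\|\Law(X_0)-\Law(X)\|_V\le\varepsilon$ and
$\|\Law(X_N)-\Law(Y)\|_V\le\varepsilon$.
\end{enumerate}
\end{theorem}

For a quasi-pseudo-metric we have $c_*=c$, and the first equivalence is
Theorem~3.4 of \citet{mw}. The essential addition is (iii), which leads to a
converse.

\begin{theorem}\label{thm:iff}
Let $b=c$ be any cost, and assume that $k$ takes a negative value. The
following are equivalent:
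\begin{enumerate}
\item $\le_{\gamma,g}$ is transitive;
\item $\le_{\gamma,g}$ is an integral order;
\item $\le_{\gamma,g}$ is generated by $\cF_{\gamma,g}$.
\end{enumerate}
If $k(x,\cdot)$ takes both positive and negative values for every $x\in E$,
they are equivalent to
\begin{enumerate}[resume]
\item $c$ is a quasi-pseudo-metric.
\end{enumerate}
\end{theorem}

The last hypothesis holds on $\R^d$ whenever $c(x,y)=0$ for $x\le y$ and $g$ is
strictly increasing. It cannot be omitted; see Example~\ref{ex:three}.

\begin{remark}\label{rem:anti}
Antisymmetry can be read off from pairs of points. Let $c$ be a
quasi-pseudo-metric with $c(x,y)+c(y,x)>0$ for $x\ne y$, so that $\{c=0\}$ is a
closed partial order. If $X\le_{\gamma,g}Y\le_{\gamma,g}X$, then
$\OT_c(X,Y)=\OT_c(Y,X)=0$, and hence $X\le_{st}Y\le_{st}X$. The laws are then
equal, because $\le_{st}$ is antisymmetric on a Polish space with a closed
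partial order \citep{kk}.
\end{remark}

We now turn to two different costs. The relation $\le^b_{\gamma,g}$ is called
\emph{non-degenerate} if $k$ takes both positive and negative values on
$U\times U$ for every nonempty open $U\subseteq E$. Thus arbitrarily small
changes of a sure outcome can be accepted strictly, and can be rejected.

\begin{theorem}\label{thm:two}
Let $c,b$ be continuous costs, and let $\le^b_{\gamma,g}$ be non-degenerate.
\begin{enumerate}
\item If $\le^b_{\gamma,g}$ is transitive, then $r$ satisfies the triangle
inequality.
\item $\le^b_{\gamma,g}$ is an integral order if and only if it is a
M\"uller--Wiesel order.
\item Let $b$ be a quasi-pseudo-metric. Then $\le^b_{\gamma,g}$ is transitive
if and only if $r$ satisfies the triangle inequality and
$\OT_c=\gamma\OT_b+\OT_r$ on $\cL\times\cL$. In this case it is a
M\"uller--Wiesel order.
\end{enumerate}
\end{theorem}

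The violation ratios in the literature have $g=0$ and either $b=c^\top$, as in
\eqref{eq:LL}, or $b=c+c^\top$. For these the criterion is explicit and does
not depend on $\gamma$. Call $(E,\le)$ \emph{admissible} if $E$ has more than
one point, $\le$ is a closed partial order, any two points have a common upper
bound, and all sets $\{y:y\ge x\}$ are connected. Examples are $\R^d$,
$[0,1]^d$ and all nonzero separable Banach lattices.

\begin{theorem}\label{thm:violation}
Let $(E,\le)$ be admissible, and let $c$ be a continuous cost with $c(x,y)=0$
if and only if $x\le y$. Let $b=ac+c^\top$ with $a\in\{0,1\}$, and let
$0<\gamma<1/(1+a)$. Then $\le^b_{\gamma,0}$ is transitive if and only if $c$ is
a quasi-pseudo-metric and
\begin{equation}\label{eq:weight}
c(x,y)-c(y,x)=h(x)-h(y)\qquad\text{for all }x,y\in E
\end{equation}
for some function $h$. In this case $\le^b_{\gamma,0}$ is the partial order
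$\le_{\gamma',h}$ of the cost $c$, where $\gamma'=\gamma/(1-a\gamma)$.
\end{theorem}

Identity \eqref{eq:weight} is known from the weighted quasi-metrics of
\citet{matthews}. The costs of \citet{light} satisfy it by construction.

\subsection{Transport ratios on $\R^d$}

Theorem~\ref{thm:violation} decides transitivity for the ratio of
\citet{delbarrio} and for the unregularized ratios of \citet{rioux} with
continuous order-compatible costs, at every threshold in $(0,1/2)$.

\begin{corollary}\label{cor:Rd}
Let $b$ and $\gamma$ be as in Theorem~\ref{thm:violation}.
\begin{enumerate}
\item Let $c(x,y)=\sum_{i=1}^d\phi(x_i-y_i)$ on $\R^d$, where $\phi\ge0$ is
continuous with zero set $(-\infty,0]$. Then $\le^b_{\gamma,0}$ is transitive
if and only if $\phi(t)=\phi(1)t_+$.
\item Let $c(x,y)=\|(x-y)_+\|^s$ with $s>0$, for a lattice norm on $\R^d$ or on
any nonzero separable Banach lattice. Then $\le^b_{\gamma,0}$ is transitive if
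and only if $s=1$ and the norm is additive on the positive cone.
\end{enumerate}
\end{corollary}

In our last theorem the numerator, the denominator and the benchmark need not
be related at all. A function is \emph{sublinear} if it is convex and
positively homogeneous.

\begin{theorem}\label{thm:convex}
Let $c(x,y)=p(x-y)$ and $b(x,y)=q(x-y)$, where $p,q:\R^d\to[0,\infty)$ are
convex and vanish at $0$. Let $\le^b_{\gamma,g}$ be non-degenerate. Then it is
transitive if and only if one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $p-\gamma q$ is linear;
\item $p$ is sublinear, and $\gamma q-\theta p$ is linear for some
$\theta\in[0,1)$;
\item $p(z)$ and $q(z)$ depend only on $e\cdot z$ for one vector $e\ne0$, and
$p-\gamma q$ is subadditive.
\end{enumerate}
In cases (a) and (b) the relation is a M\"uller--Wiesel order.
\end{theorem}

Case (c) contains orders of a different kind; see Example~\ref{ex:new}. For
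pairs of costs outside Theorems~\ref{thm:iff}, \ref{thm:two}(iii),
\ref{thm:violation} and~\ref{thm:convex} we obtain only necessary conditions
for transitivity.

\section{Examples}

\begin{example}[Power costs]
On $\R^d$ take $b=c=\sum_i(x_i-y_i)_+^s$ with $s>0$, and $g(x)=\sum_ix_i$. By
Theorem~\ref{thm:iff}, the relation is transitive exactly for $s\le1$. For
$s>1$, subdividing segments gives $c_*=0$. By Theorem~\ref{thm:hull}, every pair
with $\E[g(X)]\le\E[g(Y)]$ is then joined by a chain of almost dominances, up
to an arbitrarily small error. However small $\gamma$ is, repeated use of the
criterion amounts to a comparison of means.
\end{example}

\begin{example}[The sign condition]\label{ex:three}
Let $E=\{0,1,2\}$, $g(x)=x$ and $\gamma=1/2$. Let $c(0,2)=1$ and $c=0$
otherwise, so that the triangle inequality fails. For $X\sim\mu$ and
$Y\sim\nu$,
\[
\OT_c(X,Y)=(\mu_0+\nu_2-1)_+,\qquad
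\E[Y]-\E[X]=(\mu_0-\nu_0)+(\nu_2-\mu_2).
\]
Each bracket in the second formula is at least $\mu_0+\nu_2-1$. Hence
$X\le_{\gamma,g}Y$ just means $\E[X]\le\E[Y]$, which is transitive.
\end{example}

\begin{example}[A partial order without test functions]\label{ex:new}
On $\R$ let $\psi(t)=\sqrt{1+t^2}-1$, $p(z)=z_+$, $q(z)=\psi(z_-)$ and $g=0$.
Then \eqref{eq:general} reads
\[
\int_0^1(F^{-1}-G^{-1})_+\,dt\le
\gamma\int_0^1\psi\big((G^{-1}-F^{-1})_+\big)\,dt ,
\]
so small gains carry little weight. The function $\rho=p-\gamma q$ is
$1$-Lipschitz with $\rho(v)=v$ for $v\ge0$. This gives
$\rho(u+v)\le\rho(u)+\rho(v)$ if $u\ge0$ or $v\ge0$. For $u,v<0$ the same
inequality holds because $\psi$ is superadditive on $[0,\infty)$. By case (c)
the relation is transitive. It follows from $\le_{st}$, and it implies
\eqref{eq:LL} because $\psi(t)\le t$. So it is a partial order.

Let $X_m$ be uniform on $\{0,m,5\}$ and $Y_m$ uniform on
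$\{2,m,5-\gamma\psi(2)\}$. The pair $(X_m,Y_m)$ is ordered for $m=-1$. It is
not ordered for $m=1$, since $2\psi(1)<\psi(2)$. The difference of the two laws
does not depend on $m$, so the relation is not an integral order.
\end{example}

\section{Proofs of main results}

\subsection{Proof of Theorem \ref{thm:hull}}

\begin{lemma}\label{lem:KR}
For every cost $c$ and all $X,Y\in\cL$,
\[
\OT_{c_*}(X,Y)=\sup\{\E[f(X)]-\E[f(Y)]:f\in\mathrm{Lip}(c)\}.
\]
\end{lemma}

\begin{proof}
Let $c_n$ be the infimum of the cost over paths with $n$ steps. Then
$c=c_1\ge c_n\downarrow c_*$, and all these functions are lower semianalytic.
Every $f\in\mathrm{Lip}(c)$ is bounded in modulus by a multiple of $V$ and
satisfies $f(x)-f(y)\le c_*(x,y)$. This proves ``$\ge$''.

Conversely, take $\varphi,\psi$ as in Proposition~\ref{prop:known}(i) with
$F=c_*$, and put $f(x):=\inf_y[\psi(y)+c_*(x,y)]$. This function is lower
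semianalytic, $\varphi\le f\le\psi$, and $f(x)\le c(x,x')+f(x')$ for all
$x,x'$. Since $\varphi$ and $\psi$ are each finite somewhere, $f$ is finite
everywhere. Thus $f\in\mathrm{Lip}(c)$ and
$\E[f(X)]-\E[f(Y)]\ge\E[\varphi(X)]-\E[\psi(Y)]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hull}]
Lemma~\ref{lem:KR} gives the equivalence of (i) and (ii). For $b=c$, the
relation $X\le_{\gamma,g}Y$ means $\OT_k(X,Y)\le0$. Every
$f\in\cF_{\gamma,g}$ satisfies $f(x)-f(y)\le k(x,y)$, so its expectation
increases along chains. The expectation is also continuous in $\|\cdot\|_V$.
Hence (iii) implies (i).

Assume (ii), and fix $\eta>0$ and $u,v$ with $k(u,v)<0$. Let $\mu,\nu$ be the
laws of $X,Y$. By dominated convergence there are a coupling $\pi$ and an $n$
with $\int c_n\,d\pi\le\OT_{c_*}(\mu,\nu)+\eta$.
Proposition~\ref{prop:known}(ii) provides a random path $Z_0,\dots,Z_n$ with
$(Z_0,Z_n)\sim\pi$ and expected cost at most $\OT_{c_*}(\mu,\nu)+2\eta$. On the
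event $\{\max_iV(Z_i)>M\}$, replace all intermediate points by $Z_0$. Then all
$Z_i$ belong to $\cL$. For large $M$ the expected cost rises by at most $\eta$,
because $c(Z_0,Z_n)$ is integrable. By (ii),
\[
\sum_{i=1}^n\E[k(Z_{i-1},Z_i)]\le3\eta .
\]
Put $t:=3\eta/|k(u,v)|$, $\mu':=\mu+t\delta_u$, $\nu':=\nu+t\delta_v$ and
$\sigma:=\sum_{0<i<n}\Law(Z_i)$. The measure
$t\delta_{(u,v)}+\sum_i\Law(Z_{i-1},Z_i)$ couples $\mu'+\sigma$ with
$\nu'+\sigma$, and its net cost is at most $0$. Define
\[
\lambda_j:=\Big(1-\frac jN\Big)\mu'+\frac jN\nu'+\frac1N\sigma,
\qquad j=0,\dots,N .
\]
For $j<N$, the measures $\lambda_j-(\mu'+\sigma)/N$ and
$\lambda_{j+1}-(\nu'+\sigma)/N$ are equal and nonnegative. Leaving this common
part in place shows that $\OT_k(\lambda_j,\lambda_{j+1})\le0$. After
normalization the $\lambda_j$ form a chain. Its ends are as close to $\mu$ and
$\nu$ as we wish if first $\eta$ is chosen small and then $N$ large.
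\end{proof}

\subsection{Proof of Theorem \ref{thm:iff}}

\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i). By
Proposition~\ref{prop:known}(iii), the relation is closed under convergence in
$\|\cdot\|_V$. If it is transitive, condition (iii) of Theorem~\ref{thm:hull}
is therefore equivalent to $X\le_{\gamma,g}Y$. So (i) implies (iii). Moreover,
(iv) implies (iii) because then $c_*=c$.

Finally assume (iii) and the sign condition. Given $x,y,z$, choose $v$ and
$t\ge0$ with $k(x,y)+k(y,z)+tk(x,v)=0$. Then $(1+t)f(x)\le f(z)+tf(v)$ for all
$f\in\cF_{\gamma,g}$, and hence
$(1+t)\delta_x\le_{\gamma,g}\delta_z+t\delta_v$. These measures have only one
coupling, so
\[
k(x,z)\le-tk(x,v)=k(x,y)+k(y,z).
\]
The terms containing $g$ cancel, and (iv) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

In this subsection $c,b$ are continuous and $\le^b_{\gamma,g}$ is
non-degenerate. Until the final proof, all measures have finite support. Put
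\[
\Psi:=\OT_c-\gamma\OT_b,\qquad
\Phi(\mu,\nu):=\Psi(\mu,\nu)+\gamma\int g\,d(\mu-\nu),
\]
so that the relation is $\{\Phi\le0\}$. For $w\in E$ let
\[
c^w(x,y):=\min\{c(x,y),\,c(x,w)+c(w,y)\},
\]
and define $\Psi^w,\Phi^w$ by replacing $c,b$ with $c^w,b^w$.

Transitivity only concerns the sign of $\Phi$. To obtain an inequality between
values, we shift $\Phi$ by prescribed amounts, using large masses that move
over short distances near $w$. The first lemma shows that, in the limit, their
only side effect is a shortcut through $w$.

\begin{lemma}\label{lem:decouple}
Let $S$ be finite, $w\in E$ and $m,\eta>0$. There is an open neighbourhood $U$
of $w$ such that
\[
|\Phi(\mu+\alpha,\nu+\beta)-\Phi^w(\mu,\nu)-\Phi(\alpha,\beta)|\le\eta
\]
for all $\mu,\nu$ on $S$ and $\alpha,\beta$ on $U$ with
$|\mu|=|\nu|\le m\le|\alpha|=|\beta|$.
\end{lemma}

\begin{proof}
The terms containing $g$ cancel, so it suffices to treat one cost. Given
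$\varepsilon>0$, choose $U$ such that $c\le\varepsilon$ on $U\times U$, and
such that $c(x,\cdot)$ and $c(\cdot,x)$ vary by at most $\varepsilon$ on $U$
for each $x\in S$.

Split a $c^w$-optimal coupling of $\mu,\nu$ as $\pi'+\pi''$, where $\pi''$ is
its restriction to $\{c^w<c\}$. Let $s\le m$ be the mass of $\pi''$, let
$\pi''_1,\pi''_2$ be its marginals, and let $\tau$ be $c$-optimal for
$\alpha,\beta$. Then
\[
\pi'+\Big(1-\frac s{|\alpha|}\Big)\tau
+\frac{\pi''_1\otimes\beta+\alpha\otimes\pi''_2}{|\alpha|}
\]
couples $\mu+\alpha$ with $\nu+\beta$. Its cost is at most
$\OT_{c^w}(\mu,\nu)+\OT_c(\alpha,\beta)+2\varepsilon m$.

Conversely, any coupling of $\mu+\alpha$ with $\nu+\beta$ splits into four
parts, according to whether mass goes from $\mu$ or $\alpha$ to $\nu$ or
$\beta$. The two mixed parts have the same mass $s\le m$. Remove them and
couple the released parts of $\mu$ and $\nu$ arbitrarily. The $c^w$-cost of
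this exceeds the removed cost by at most $2\varepsilon s$. Coupling the
released parts of $\alpha$ and $\beta$ costs at most $\varepsilon s$. Hence
\[
\OT_{c^w}(\mu,\nu)+\OT_c(\alpha,\beta)\le
\OT_c(\mu+\alpha,\nu+\beta)+3\varepsilon m .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:shift}
Let $U$ be nonempty and open, $s_1,s_2\in\R$ and $m,\eta>0$. There are measures
$\alpha_0,\alpha_1,\alpha_2$ on $U$, of equal mass at least $m$, such that
$\Phi(\alpha_0,\alpha_1)$, $\Phi(\alpha_1,\alpha_2)$ and
$\Phi(\alpha_0,\alpha_2)$ are within $\eta$ of $s_1$, $s_2$ and $s_1+s_2$.
\end{lemma}

\begin{proof}
By non-degeneracy there are $u,v\in U$ and $t\ge0$ with $tk(u,v)=s_1$. We may
assume $m\ge t$. Let $U'\subseteq U$ be a neighbourhood given by
Lemma~\ref{lem:decouple} for $S=\{u,v\}$ and $w=u$. Choose $u',v'\in U'$ and
$t'\ge0$ with $t'k(u',v')=s_2$, and put
\[
\alpha_0=t\delta_u+(m+t')\delta_{u'},\quad
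\alpha_1=t\delta_v+(m+t')\delta_{u'},\quad
\alpha_2=t\delta_v+m\delta_{u'}+t'\delta_{v'} .
\]
We have $\Phi^u(t\delta_u,t\delta_v)=s_1$ and
$\Phi((m+t')\delta_{u'},m\delta_{u'}+t'\delta_{v'})=s_2$, while $\Phi$ and
$\Phi^u$ vanish on equal arguments. Lemma~\ref{lem:decouple} gives the claim.
\end{proof}

\begin{lemma}\label{lem:tri}
If the relation is transitive, then $\Psi^w$ satisfies the triangle inequality
for every $w\in E$. If it is an integral order, then also
$\Psi^w(\mu+\lambda,\nu+\lambda)\le\Psi^w(\mu,\nu)$ for every measure $\lambda$.
\end{lemma}

\begin{proof}
Let $\mu_0,\mu_1,\mu_2$ have mass $m$, and let $\eta>0$. Take $U$ from
Lemma~\ref{lem:decouple}, with $S$ the union of the supports. Take the
$\alpha_i$ from Lemma~\ref{lem:shift}, with
$s_i:=-\Phi^w(\mu_{i-1},\mu_i)-2\eta$. Then
$\Phi(\mu_{i-1}+\alpha_{i-1},\mu_i+\alpha_i)\le0$ for $i=1,2$. Transitivity
yields
\[
0\ge\Phi(\mu_0+\alpha_0,\mu_2+\alpha_2)\ge
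\Phi^w(\mu_0,\mu_2)-\Phi^w(\mu_0,\mu_1)-\Phi^w(\mu_1,\mu_2)-6\eta .
\]
Let $\eta\to0$ and cancel the terms containing $g$.

For the second claim take $(\mu_0,\mu_1)=(\mu,\nu)$, include the support of
$\lambda$ in $S$, and use $m=|\mu|+|\lambda|$. Adding $\lambda$ to the ordered
pair $(\mu+\alpha_0,\nu+\alpha_1)$ gives
\[
0\ge\Phi(\mu+\lambda+\alpha_0,\nu+\lambda+\alpha_1)\ge
\Phi^w(\mu+\lambda,\nu+\lambda)-\Phi^w(\mu,\nu)-4\eta .\qedhere
\]
\end{proof}

For finite $S$ put $r_S:=c_S-\gamma b_S$, $\Psi_S:=\OT_{c_S}-\gamma\OT_{b_S}$
and $\sigma_S:=\sum_{x\in S}\delta_x$. Note that $r_S$ is a difference of two
path costs, and is not defined as the path cost of $r$. For $\mu,\nu,\lambda$
on $S$ with $|\mu|=|\nu|$ and $\lambda\ge|\mu|\sigma_S$, and for $w\in S$, we
have
\begin{equation}\label{eq:background}
\Psi(\mu+\lambda,\nu+\lambda)=\Psi^w(\mu+\lambda,\nu+\lambda)=\Psi_S(\mu,\nu).
\end{equation}
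Indeed, route a $c_S$-optimal coupling along cheapest simple paths. Each point
is passed by mass at most $|\mu|$, which $\lambda$ can supply. So
$\OT_c(\mu+\lambda,\nu+\lambda)\le\OT_{c_S}(\mu,\nu)$. On the other hand
$c\ge c^w\ge c_S$ on $S$, and $\OT_{c_S}$ depends only on the difference of its
arguments, by Lemma~\ref{lem:KR} on the space $S$. The same applies to $b$.

\begin{lemma}\label{lem:key}
Let the relation be transitive, and let $S\subseteq T$ be finite. Then:
\begin{enumerate}
\item $r\le r_S\le r_T$ on $S\times S$;
\item $r$ satisfies the triangle inequality;
\item $\OT_{c_S}=\gamma\OT_{b_S}+\OT_{r_S}$ for measures on $S$;
\item for $x,x',y,y'\in S$, if $Dc_S(x,x';y,y')=0$, then $Db_S(x,x';y,y')=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $x,y\in S$ let
$\lambda_j:=(1-j/N)\delta_x+(j/N)\delta_y+\sigma_S+\sigma_T/N$. By
\eqref{eq:background}, $\Psi^x(\lambda_j,\lambda_{j+1})=r_T(x,y)/N$ for
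$0\le j<N$. Lemma~\ref{lem:tri} gives $\Psi^x(\lambda_0,\lambda_N)\le r_T(x,y)$.
As $N\to\infty$, the left side tends to
$\Psi^x(\delta_x+\sigma_S,\delta_y+\sigma_S)=r_S(x,y)$. The first inequality is
a special case, since $r(x,y)=r_{\{x,y\}}(x,y)$.

(ii) By (i) and Lemma~\ref{lem:tri},
\[
r(x,z)\le r_{\{x,y,z\}}(x,z)=\Psi^y(\delta_x,\delta_z)\le
\Psi^y(\delta_x,\delta_y)+\Psi^y(\delta_y,\delta_z)=r(x,y)+r(y,z).
\]

(iii) Apply Lemma~\ref{lem:tri} to $\mu+\mu'+\lambda$, $\nu+\mu'+\lambda$ and
$\nu+\nu'+\lambda$, where $\lambda$ is a large multiple of $\sigma_S$. By
\eqref{eq:background},
\[
\Psi_S(\mu+\mu',\nu+\nu')\le\Psi_S(\mu,\nu)+\Psi_S(\mu',\nu').
\]
Splitting a coupling $\pi$ into its atoms, we obtain
$\Psi_S(\mu,\nu)\le\int r_S\,d\pi$. Thus
$\OT_{c_S}\le\gamma\OT_{b_S}+\OT_{r_S}$. The reverse inequality holds because
$c_S=\gamma b_S+r_S$.

(iv) By (iii), every $c_S$-optimal coupling is $b_S$-optimal. The couplings of
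$\delta_x+\delta_{x'}$ with $\delta_y+\delta_{y'}$ are the mixtures of two
matchings. If $Dc_S=0$, both matchings are $c_S$-optimal, so they have the same
$b_S$-cost.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Part (i) is Lemma~\ref{lem:key}(ii). We make two observations for the case that
$r$ satisfies the triangle inequality.

First, $c'(x,y):=r(x,y)-r(x,x_0)+r(y,x_0)$ is a continuous quasi-pseudo-metric,
and $k(x,y)=c'(x,y)+g'(x)-g'(y)$ with $g':=\gamma g+r(\cdot,x_0)$. Hence
$\{\OT_k\le0\}$ is a M\"uller--Wiesel order, with $\gamma'=1/2$.

Second, let $\mu,\nu$ be laws in $\cL$. Sampling provides finitely supported
laws $\mu_n\to\mu$ and $\nu_n\to\nu$ that converge weakly, together with the
integrals of $g$, $g'$ and $(V-M)_+$ for all $M\in\mathbb N$. If a continuous
cost $F$ is bounded by $C(V(x)+V(y))$, truncating it at $2CM$ changes
$\OT_F(\mu_n,\nu_n)$ by at most $C\int(V-M)_+\,d(\mu_n+\nu_n)$, and likewise
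for $\mu,\nu$. By Proposition~\ref{prop:known}(iii), applied to the truncations
of $c,b,c'$, the values of $\OT_c$, $\OT_b$, $\OT_r$, $\OT_k$ and $\Phi$
converge along any such sequences.

(ii) M\"uller--Wiesel orders are integral orders by Theorem~\ref{thm:hull}.
Conversely, for an integral order, Lemma~\ref{lem:tri} and
\eqref{eq:background} give
\[
r_S(x,y)=\Psi^x(\delta_x+\sigma_S,\delta_y+\sigma_S)\le
\Psi^x(\delta_x,\delta_y)=r(x,y).
\]
So $r_S=r$ by Lemma~\ref{lem:key}(i). For laws $\mu,\nu$ on $S$,
Lemma~\ref{lem:key}(iii) now shows that
$\Phi(\mu+\sigma_S,\nu+\sigma_S)=\OT_k(\mu,\nu)$. Therefore $\Phi\le0$ and
$\OT_k\le0$ are equivalent for finitely supported laws.

For general laws we always have $\OT_k\le\Phi$. Suppose $\OT_k(\mu,\nu)\le0$,
and fix $u,v$ with $k(u,v)<0$. There are $t_n\to0$ with
$\OT_k(\mu_n+t_n\delta_u,\nu_n+t_n\delta_v)\le0$. These pairs satisfy
$\Phi\le0$, and after normalization they still approximate $\mu,\nu$ as above.
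So $\Phi(\mu,\nu)\le0$, and the relation is $\{\OT_k\le0\}$.

(iii) If the relation is transitive, then $c=r+\gamma b$ is a
quasi-pseudo-metric by (i). Hence $c_S=c$ and $b_S=b$. Lemma~\ref{lem:key}(iii)
gives the identity for finitely supported laws, and approximation gives it in
general. Conversely, under the two conditions the relation is the
M\"uller--Wiesel order $\{\OT_k\le0\}$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:violation} and Corollary \ref{cor:Rd}}

\begin{proof}[Proof of Theorem \ref{thm:violation}]
If \eqref{eq:weight} holds, then $h$ is a benchmark and
$\OT_b(X,Y)=(1+a)\OT_c(X,Y)+\E[h(Y)]-\E[h(X)]$. So $\le^b_{\gamma,0}$ equals
$\le_{\gamma',h}$. For a quasi-pseudo-metric $c$ this is a partial order, by
Theorem~\ref{thm:hull} and Remark~\ref{rem:anti}.

Now let the relation be transitive. Here $k=r=\beta c-\gamma c^\top$ with
$\beta:=1-a\gamma>\gamma$. We first check non-degeneracy. Let $U$ be open and
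$x\in U$. If $x$ is not maximal, it is not isolated in the connected set
$\{y\ge x\}$, so $U$ contains a point strictly above $x$. If $x$ is maximal, it
is the greatest element. It is then not isolated in $\{y\ge x_1\}$ for any
$x_1\ne x$, so $U$ contains a point strictly below $x$. In both cases $U$
contains points $u<v$, and these satisfy $k(u,v)<0<k(v,u)$.

By Lemma~\ref{lem:key}(ii), $r$ satisfies the triangle inequality. So do
$c=(\beta r+\gamma r^\top)/(\beta^2-\gamma^2)$ and $b$.
Lemma~\ref{lem:key}(iv) therefore says that
\begin{equation}\label{eq:tie}
Dc=0\quad\Longrightarrow\quad Dc^\top=0 .
\end{equation}
For $x\le y\le z$, the triangle inequality for $r$ reads
$c(z,x)\ge c(z,y)+c(y,x)$. Together with that for $c$, this gives
\begin{equation}\label{eq:chain}
c(z,x)=c(z,y)+c(y,x)\qquad\text{for }x\le y\le z .
\end{equation}
Fix $x_0$ and define $h(x):=c(t,x_0)-c(t,x)$, where $t$ is an upper bound of
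$x$ and $x_0$. By \eqref{eq:chain}, the value does not change when $t$
increases. As any two points have an upper bound, it does not depend on $t$.
Again by \eqref{eq:chain}, $c(y,x)=h(y)-h(x)$ whenever $x\le y$.

Let $x,y$ be arbitrary, with an upper bound $t$. Then
$c(y,y)=0\le c(x,y)\le c(t,y)$. Since $\{x':x'\ge y\}$ is connected, it
contains a point $x'$ with $c(x',y)=c(x,y)$. Let $y'$ be an upper bound of $x$
and $x'$. Then $Dc(x,x';y,y')=0$, and \eqref{eq:tie} yields
\[
0=c(y,x)+c(y',x')-c(y',x)-c(y,x')=c(y,x)+h(x)-h(x').
\]
As $h(x')=h(y)+c(x',y)=h(y)+c(x,y)$, this is \eqref{eq:weight}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:Rd}]
If the relation is transitive, \eqref{eq:chain} shows that $c(\cdot,0)$ is
additive on the positive cone. In (i) this makes the continuous function $\phi$
linear on $[0,\infty)$. In (ii) it gives $2^s=2$, and then additivity of the
norm. Conversely, let a lattice norm be additive on the positive cone. The
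identity $(x+y)_++x_-+y_-=(x+y)_-+x_++y_+$ shows that $h(x):=\|x_+\|-\|x_-\|$
is additive. So the quasi-pseudo-metric $\|(x-y)_+\|$ satisfies
\eqref{eq:weight}. This covers (i) as well.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}

Write $\bar p(z):=p(z)+p(-z)$. Hyperplanes are understood to contain the
origin. We say that $q$ \emph{inherits the ties} of $p$ if, whenever
$u+v=u'+v'$,
\[
p(u)+p(v)=p(u')+p(v')\quad\Longrightarrow\quad q(u)+q(v)=q(u')+q(v').
\]
Such vectors can always be written as $u=x-y$, $v=x'-y'$, $u'=x-y'$ and
$v'=x'-y$. So this is the implication $Dc=0\Rightarrow Db=0$ for the associated
costs.

\begin{lemma}\label{lem:rigid}
Let $p,q\ge0$ be sublinear on $\R^d$ with $\bar q\le\bar p$. If $q$ inherits
the ties of $p$, then $q-\theta p$ is linear for some $\theta\in[0,1]$.
\end{lemma}

\begin{proof}
We may assume $\bar p\not\equiv0$. The case $u+v=0$ shows that $\bar q$ is
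constant on the level sets of $\bar p$. By homogeneity, $\bar q=\theta\bar p$
with $\theta\in[0,1]$. Thus $\omega:=q-\theta p$ satisfies
$\omega(tz)=t\omega(z)$ for all real $t$, and it inherits the ties of $p$.

Let $z=u+v$ with $\bar p(z)>0$. Since $p(u)+p(v)\ge p(z)$, there is $t\ge0$
with
\[
p(u)+p(v)=p(z)+t\bar p(z)=p((1+t)z)+p(-tz).
\]
Hence $\omega(u)+\omega(v)=\omega((1+t)z)+\omega(-tz)=\omega(u+v)$. Such pairs
$(u,v)$ are dense and $\omega$ is continuous, so $\omega$ is linear.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
To shorten formulas, we write $q$ and $b$ for $\gamma q$ and $\gamma b$, and we
put $\rho:=p-q$. Thus $r(x,y)=\rho(x-y)$ and $r_S=c_S-b_S$.

\emph{Sufficiency.} In cases (a) and (b), $q-\theta p$ is linear for some
$\theta\in[0,1]$. Then $\rho$ is sublinear and $\Psi=\OT_r$, so the relation is
the M\"uller--Wiesel order $\{\OT_k\le0\}$. In case (c) write
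$\rho(z)=\tilde\rho(e\cdot z)$, and let $F,G$ be the distribution functions of
$e\cdot X$ and $e\cdot Y$. Every coupling of these projections lifts to a
coupling of $X$ and $Y$. On the line, the quantile coupling is optimal for all
convex functions of the difference \citep{cambanis}. Hence
$\Psi(X,Y)=\int_0^1\tilde\rho(F^{-1}-G^{-1})\,dt$. This satisfies the triangle
inequality, and transitivity follows.

\emph{Necessity.} By Lemma~\ref{lem:key}(ii), $\rho$ is subadditive. In
particular $\bar q\le\bar p$. If $p$ vanishes on a hyperplane $e^\perp$, then so
does $q$. A finite convex function that vanishes on a subspace is invariant
under translation by that subspace, so (c) holds. If $\rho$ is linear, (a)
holds. We assume from now on that $p$ vanishes on no hyperplane and that $\rho$
is not linear, and we prove (b).

\emph{Step 1: short distances.} Let $p_0(z):=\lim_{t\downarrow0}p(tz)/t$,
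define $q_0$ likewise, and put $\rho_0:=p_0-q_0$. The functions $p_0\le p$ and
$q_0\le q$ are nonnegative and sublinear. In particular
$c_S(x,y)\ge p_0(x-y)$ and $b_S(x,y)\ge q_0(x-y)$.

Given a finite $S$, let $S_n$ arise by dividing all segments between points of
$S$ into $n$ equal parts. For $x,y\in S$ we have $c_{S_n}(x,y)\to p_0(x-y)$ and
$b_{S_n}(x,y)\to q_0(x-y)$. Lemma~\ref{lem:key}(i) gives
\begin{equation}\label{eq:rho0}
\rho(x-y)\le r_S(x,y)\le\rho_0(x-y).
\end{equation}
The identity in Lemma~\ref{lem:key}(iii) for $S_n$ passes to the limit for
measures on $S$. As in the proof of Lemma~\ref{lem:key}(iv), it follows that
$q_0$ inherits the ties of $p_0$. By Lemma~\ref{lem:rigid}, $q_0-\theta_0p_0$ is
linear for some $\theta_0\in[0,1]$. If $\rho_0$ were linear, then
$\rho_0(z)\ge\rho(z)\ge-\rho(-z)\ge\rho_0(z)$, and $\rho$ would be linear. Hence
$\theta_0<1$ and $p_0\not\equiv0$.

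\emph{Step 2: $p$ is sublinear.} Let $\xi\cdot z-\kappa$ be an affine minorant
of $p$, so that $\kappa\ge0$. Consider the open convex cone
$K_\xi:=\{z:\xi\cdot z>p_0(z)\}$. We claim that $p_0$ is additive on $K_\xi$.

Let $u,v\in K_\xi$. Let $S$ consist of the points that divide each of the
segments $[Nu,0]$ and $[0,-Nv]$ into $n$ equal parts, endpoints included. A
path in $S$ from $Nu$ to $-Nv$ contains a step from some $su$ to some $-tv$,
with $s,t\in[0,N]$. Its cost is therefore at least
\[
(N-s)p_0(u)+\xi\cdot(su+tv)-\kappa+(N-t)p_0(v)\ge N\big(p_0(u)+p_0(v)\big)-\kappa .
\]
On the other hand, $b_S(Nu,-Nv)\le nq(Nu/n)+nq(Nv/n)$. Insert both bounds in
\eqref{eq:rho0}, let $n\to\infty$, divide by $N$ and let $N\to\infty$. The
result is $\rho_0(u)+\rho_0(v)\le\rho_0(u+v)$. Since $\rho_0-(1-\theta_0)p_0$ is
linear and $\theta_0<1$, the claim follows.

Suppose $K_\xi\ne\emptyset$. By the claim, $p_0(z)=\zeta\cdot z$ on
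$\overline{K_\xi}$ for some $\zeta$. The open half-space
$H:=\{z:(\xi-\zeta)\cdot z>0\}$ contains $K_\xi$, and
$\overline{K_\xi}\cap H\subseteq K_\xi$. As $H$ is connected, $K_\xi=H$. On the
hyperplane $\partial H$ we have $0\le p_0(z)=\xi\cdot z$, so both functions
vanish there. Thus $p_0$ vanishes on $\xi^\perp$.

If $p\ne p_0$, some affine minorant has $K_\xi\ne\emptyset$, and $p_0$ vanishes
on the hyperplane $L:=\xi^\perp$. It vanishes on no other hyperplane, since it
is sublinear, nonnegative and not identically zero. Every slope $\xi'$ of an
affine minorant is then orthogonal to $L$. For $K_{\xi'}\ne\emptyset$ this
follows from the previous paragraph, and for $K_{\xi'}=\emptyset$ from
$\xi'\cdot z\le p_0(z)=0$ on $L$. As $p$ is the supremum of its affine
minorants, it vanishes on $L$. This is a contradiction, so $p=p_0$. In
particular $c_S=c$ for all $S$.

\emph{Step 3: long distances.} Since $q\le\bar p$, the increasing limit
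$q_\infty(z):=\lim_{N\to\infty}q(Nz)/N$ is finite and sublinear. The
convergence is locally uniform, $q_0\le q\le q_\infty$, and
$\bar q_\infty\le\bar p$. For a fixed finite $S$ there are only finitely many
simple paths, so $b_{NS}(Nx,Ny)/N\to q_\infty(x-y)$ for $x,y\in S$. By
Lemma~\ref{lem:key}(iv), $q_\infty$ inherits the ties of $p$. Hence
$q_\infty-\theta_\infty p$ is linear for some $\theta_\infty$.

If $q_\infty=q_0$, then $q=q_0$ and (b) holds. Suppose that $q_\infty\ne q_0$.
Then $\bar q_\infty-\bar q_0=(\theta_\infty-\theta_0)\bar p$ is positive
somewhere, so $\theta_\infty>0$. We shall construct a tie for $c_S$ that is not
a tie for $b_S$.

\emph{Step 4: a tie for $p$.} Choose a point $z$ with $q_\infty(z)>q_0(z)$ at
which $p$ is differentiable. Put
\[
\tilde p(u):=p(u)-\nabla p(z)\cdot u\ge0,\qquad
\Delta(u,v):=p(u)+p(v)-p(u+v)\ge0 .
\]
The sublinear function $\tilde p$ is not identically zero. So it dominates a
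nonzero linear form and is positive on an open half-space $H$. If $p$ were
additive on $H$, it would be linear, and hence zero, on $\partial H$. So there
are $u,v\in H$ with $\Delta(u,v)>0$.

The function $s\mapsto\Delta(sz,u)$ is concave on $[0,\infty)$, vanishes at
$0$, and tends to $\tilde p(u)>0$. It is therefore positive for $s>0$, and the
same is true with $v$ in place of $u$. Moreover,
$\tilde p(u)+\tilde p(v)=\Delta(u,v)+\tilde p(u+v)>\Delta(u,v)$. By the
intermediate value theorem, we can replace $z$ by a positive multiple such that
\[
\Delta(z,u)+\Delta(z,v)=\Delta(u,v),\qquad\Delta(z,u)>0,\qquad\Delta(z,v)>0 .
\]
The equality says that $Dc(Nz,Nu;-Nz,-Nv)=0$ for all $N>0$. By Step~3, also
\begin{equation}\label{eq:qinf}
2q_\infty(z)+q_\infty(u+v)=q_\infty(z+v)+q_\infty(z+u).
\end{equation}

\emph{Step 5: breaking the tie.} Fix a small $\varepsilon\in(0,1)$. Let $W_N$
consist of the points that divide $[N\varepsilon z,-N\varepsilon z]$ into $N^2$
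equal parts, and let $S:=\{Nz,Nu,-Nz,-Nv\}\cup W_N$. The path along $W_N$ and
the direct step give, as $N\to\infty$,
\begin{align*}
b_S(Nz,-Nz)&\le N\big(2(1-\varepsilon)q_\infty(z)+2\varepsilon q_0(z)\big)+o(N),\\
b_S(Nu,-Nv)&\le Nq_\infty(u+v).
\end{align*}
Now consider a simple path in $S$ from $Nz$ to $-Nv$. All its steps have length
$O(N)$, so on each step $q$ and $q_\infty$ differ by $o(N)$, uniformly. If the
path avoids $W_N$, it has at most three steps, and its $b$-cost is at least
$Nq_\infty(z+v)-o(N)$. Otherwise it has at most four steps before its first
visit to $W_N$ and at most four after its last. Discarding the other steps, we
find that its $b$-cost is at least
\[
N\big(q_\infty(z)+q_\infty(v)-C\varepsilon\big)-o(N)
=N\big(q_\infty(z+v)+\theta_\infty\Delta(z,v)-C\varepsilon\big)-o(N),
\]
where $C:=2\bar q_\infty(z)$. Paths from $Nu$ to $-Nz$ are treated in the same
way. If $C\varepsilon\le\theta_\infty\min\{\Delta(z,u),\Delta(z,v)\}$, we obtain
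\[
b_S(Nz,-Nv)\ge Nq_\infty(z+v)-o(N),\qquad
b_S(Nu,-Nz)\ge Nq_\infty(z+u)-o(N).
\]
The four bounds and \eqref{eq:qinf} give
\[
Db_S(Nz,Nu;-Nz,-Nv)\le-2\varepsilon N\big(q_\infty(z)-q_0(z)\big)+o(N),
\]
which is negative for large $N$. But $Dc_S=Dc=0$ at these points. This
contradicts Lemma~\ref{lem:key}(iv) and completes the proof.
\end{proof}

\end{document}
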